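# A sharp step-size threshold for Douglas-Rachford iterations in real phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Relaxed-Reflect-Reflect (RRR) algorithm is known to solve phase retrieval when started very close to a solution. For real Gaussian measurements, we prove convergence from a random start for every fixed step size $\beta\in(0,1)$. With $m\ge n\,\mathrm{polylog}(m)$ measurements of a signal in $\mathbb R^n$, the relative error is $o(1)$ after $O(\log m)$ iterations, and the signal is recovered exactly after finitely many. The range of step sizes is sharp for the class of starts we consider. For $\beta\in(1,2)$ the iterates stall for $\exp(cm/n)$ steps, and at the Douglas-Rachford value $\beta=1$ our start stalls for a power of $m/n$ steps. The proofs rest on an exact identity: averaged over a uniform perturbation of the start, the projection onto the magnitude constraint becomes a projection onto its convex hull.**

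***Index Terms*—phase retrieval, Douglas-Rachford, RRR, random initialization, dithering**

## I. Introduction

Phase retrieval asks for a signal $x^*$ given the magnitudes $b=|Ax^*|$. Many of the most successful solvers are relaxations of the Douglas-Rachford iteration, and RRR is the one obtained by giving that iteration a step size $\beta$. These methods are run from random points in practice [7], whereas their convergence theory is local.

Levin and Bendory [13] interpreted real RRR as gradient descent. They proved that for $\beta\in(0,2)$ it converges from the ball of radius $\min_i|z_i^*|$ about a fixed point $z^*$. For Gaussian $A\in\mathbb R^{m\times n}$ and $z^*=Ax^*$, this requires an initial relative error of order $m^{-3/2}$, and every sign must already be correct. They left the global behavior open.

In this paper we remove the assumption of proximity to a solution. For each fixed $\beta<1$, unmodified RRR recovers the signal from an explicit random start, using a near-linear number of Gaussian measurements. We also show that the global picture changes at $\beta=1$, although the local one is the same throughout $(0,2)$. To our knowledge, no published result gives convergence of RRR with a constant step size from a random start.

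## II. Problem Statement and Previous Algorithms

Let $A\in\mathbb R^{m\times n}$, $b=|Ax^*|$ and $\mathcal M=\{y\in\mathbb R^m:|y|=b\}$. A solution is a point of $\operatorname{col}(A)\cap\mathcal M$. We use the projectors
$$P=AA^\dagger,\qquad P^c=I-P,\qquad P_{\mathcal M}(z)=b\odot\operatorname{sign}(z),$$
with $\operatorname{sign}(0)=1$. RRR is the iteration
$$y_t=P_{\mathcal M}(z_t),\qquad z_{t+1}=z_t+\beta\,(2Py_t-Pz_t-y_t),\tag{1}$$
and $\beta=1$ gives Douglas-Rachford. On $\mathbb R^m$ we use the *normalized* inner product $\langle u,v\rangle=m^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$, and $\operatorname{clip}_b$ is the projection onto $[-b,b]$. We write $\ell=\log m$ and $\lambda=n/m$.

Earlier guarantees fall into two groups.

- For Douglas-Rachford and its relaxations, local convergence is proved in [3], [13], [14]. Krishan Lal [12] analyzes the limit $\beta\to0$ of RRR under local assumptions. Bauschke and Noll [1] show that Douglas-Rachford can cycle on other non-convex sets.
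- For other algorithms with Gaussian measurements, isotropic random starts are known to work. Gradient descent needs $n\,\mathrm{polylog}(m)$ measurements [5], alternating projections succeed with $n^{3/2}\mathrm{polylog}(m)$ in the complex case [16], and approximate message passing reaches any fixed accuracy with $O(n)$ [6].

The second group of results does not cover (1). The RRR map is discontinuous, and the component $P^cz_t$ retains all past sign patterns without damping.

## III. Global analysis

We state the results here and prove them in Section IV.

**Definition 1.** A start is *dithered* if $z_0=\bar z+\beta\,b\odot U$, where $U$ is uniform on $[-1,1)^m$ and independent of $(A,b,\bar z)$.

Our start is a particular dithered one. For $\beta\in(0,1)$ put $\varepsilon=1-\beta$ and $q=1/(1+\varepsilon)$. With $g\sim\mathcal N(0,1)$, define $\theta$ and $p$ by
$$\mathbb P(|g|>\theta)=q,\qquad p=\mathbb E\big[g^2\mathbf 1\{|g|\le\theta\}\big].$$
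We will check that the polynomial
$$x^2-(\varepsilon+2-2p)\,x+(1+\varepsilon)(1-p)\tag{2}$$
has real roots $\mu>\mu_->1$. Set
$$\tau=\lambda^{1/20},\qquad L=\big\lceil\log(\sqrt n/\tau)/\log\mu\big\rceil.$$

Make the following independent draws.

- Draw $x_0$ uniformly from the Euclidean sphere of radius $\tau^2\|b\|$ in $\mathbb R^n$.
- Draw uniform signs $\sigma_i$ and uniform variables $U_i\in[-1,1)$.
- *Mark* each index with probability $\ell^{-2}$. For marked $i$, draw $k_i$ uniformly from $\{0,\dots,L\}$.

For unmarked $i$, put $k_i=L$ if $b_i\le\theta\|b\|$, and $k_i=0$ otherwise. The start is
$$z_0=\beta(Ax_0+d),\qquad d_i=b_i\big(\sigma_i(k_i+\tfrac12)+U_i\big).\tag{3}$$
Thus $x_0$ is isotropic, and $d$ is symmetric noise generated from $b$ without looking at $A$.

**Theorem 1.** *For every $\beta\in(0,1)$ there are $K,C,c>0$ with the following property. Let $n\log^Km\le m\le e^{\sqrt n}$, let $x^*\ne0$ be fixed, and let $A$ have i.i.d. $\mathcal N(0,1)$ entries. Run RRR from (3). With probability at least $1-C/\log m$, there is $y^*\in\{Ax^*,-Ax^*\}$ such that:*

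1. *$\|Pz_t-y^*\|+\|y_t-y^*\|\le(n/m)^c\|y^*\|$ for all $t\ge C\log m$;*
2. *$y_t=y^*$ for all but at most $m^{3/2}$ indices $t$;*
3. *after the last exceptional index, $z_t$ converges linearly with ratio $1-\beta$.*

*Proof.* See Section IV-F. □

The noise in (3) is designed for the purpose. It typically freezes the $i$th sign for $k_i$ steps, so the first $L$ iterations act as an implicit spectral method. The use of small magnitudes to single out the signal is borrowed from the null initialization of [4]. We do not prove Theorem 1 for the plain start $z_0=Ax_0$, for $m=O(n)$, or for complex measurements.

Above $\beta=1$, no choice of $\bar z$ of moderate size can succeed quickly. This holds for arbitrary matrices.

**Theorem 2.** *For every $\beta\in(1,2)$ there are $C,c>0$ with the following property. Fix any $A\in\mathbb R^{m\times n}$ and any $b$ with positive entries, and put $m_b=(\sum b_i^2)^2/\sum b_i^4$. Let $\delta\in(0,\frac12)$ and $T\in\mathbb N$ satisfy $n\log(CT/\delta)\le c\delta^2m_b$. From any dithered start, with probability at least $1-e^{-c\delta^2m_b}$,*
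$$\frac1T\sum_{t<T}\|Py_t\|^2\le\frac{30\,\delta\|b\|^2+2\|z_0\|^2/T}{\beta-1}.$$

*Proof.* See Section IV-G. □

For Gaussian measurements $m_b\approx m/3$, so for fixed $\delta$ and large $m/n$ one may take $T=\exp(c'm/n)$. A solution has $\|Py\|=\|b\|$. In contrast, if $\delta$ and $\|z_0\|^2/(T\|b\|^2)$ are small, then most of the first $T$ vectors $y_t$ are almost orthogonal to $\operatorname{col}(A)$.

At the threshold itself, starts of the form (3) need at least $(m/n)^{1/12}/\mathrm{polylog}(m)$ iterations.

**Proposition 1.** *Let $\beta=1$, and let $A,m,n$ be as in Theorem 1, with $K$ a large absolute constant. Use (3) with any $\theta\ge0$ and any $L\le\ell^2$. With probability at least $1-C/\ell$, for all $t$,*
$$\|Pz_t\|\le\big(C\tau^2+(t+1)^3\ell^C\lambda^{1/4}\big)\|b\|.$$

*Proof.* See Section IV-H. □

The random start in Theorem 1 cannot be replaced by almost every start. The case $\beta=1$ of the next statement answers negatively, in the real case, the question in [13, Sec. 3.1] of whether Douglas-Rachford must converge when the other constraint is a subspace.

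**Proposition 2.** *Let $\beta\in(0,2)$, and suppose that $b_i>0$ and $P_{ii}<(2-\beta)/(4-\beta)$ for all $i$. Then there is a nonempty open set of starts for which $y_t=(-1)^ty$ for all $t$, where $y$ is not a solution.*

*Proof.* See Section IV-H. □

Two lemmas explain Theorem 1. The first concerns a single coordinate of $z_t/\beta$, which evolves as a first-order sigma-delta modulator. Invariant intervals and uniform dithering are classical tools in that subject [10], [11].

**Lemma 1.** *Fix $b>0$ and real numbers $X_0,c_0,c_1,\dots$, and let*
$$\zeta_{t+1}=\zeta_t-b\operatorname{sign}(\zeta_t)+c_t,\qquad X_{t+1}=X_t-\operatorname{clip}_b(X_t)+c_t.$$
*If $\zeta_0\in[X_0-b,X_0+b)$, then $\zeta_t\in[X_t-b,X_t+b)$ for all $t$. If $\zeta_0$ is uniform on its interval, then so is each $\zeta_t$, and $\mathbb E[b\operatorname{sign}\zeta_t]=\operatorname{clip}_b(X_t)$.*

*Proof.* See Section IV-A. □

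It follows that the averaged dynamics of $z_t/\beta$ is *convex* Douglas-Rachford plus the term $(1-\beta)P$; see Lemma 4. The sign of this term produces the threshold.

The second lemma finishes the recovery while some signs are still wrong. Its proof is a mistake bound in the spirit of the perceptron argument [15].

**Lemma 2.** *Let $0<\eta\le\beta<1$ and $r>0$, let all $b_i>0$, and let $y^*$ be a solution. Assume that $\|Pv\|^2\le\frac\eta6\|v\|^2$ whenever the support $S$ of $v$ satisfies $\|b\odot\mathbf 1_S\|\le33r/\eta^2$. Suppose that $\|Pz_0-y^*\|\le r$ and $\|z_0-\hat z\|\le r$, where $\hat z_iy_i^*\ge\eta b_i^2$ for all $i$. Put $N_i=\#\{t:y_{t,i}\ne y_i^*\}$. Then, for all $t$,*
$$\|b\odot N\|\le6r/\eta,\qquad\|y_t-y^*\|\le12r/\eta,\qquad\|Pz_t-y^*\|\le13r/\eta.$$

*Proof.* See Section IV-B. □

## IV. Proofs

### A. Proof of Lemma 1

Consider the map $\zeta\mapsto\zeta-b\operatorname{sign}\zeta$ on $[X-b,X+b)$. If $|X|\ge b$, it is translation by $-\operatorname{clip}_b(X)$. If $|X|<b$, it translates $[0,X+b)$ onto $[-b,X)$ and $[X-b,0)$ onto $[X,b)$.

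In both cases it is a measure-preserving bijection onto the interval of length $2b$ centered at $X-\operatorname{clip}_b(X)$. Comparing means gives $\mathbb E[b\operatorname{sign}\zeta]=\operatorname{clip}_b(X)$. Adding $c_t$ and inducting proves the lemma.

### B. Proof of Lemma 2

Put $f_t=y^*-y_t$, $F_t=\sum_{s<t}f_s$ and $e_t=Pz_t-y^*$. By (1),
$$e_{t+1}=(1-\beta)e_t-\beta Pf_t,\qquad z_t=\hat z+u+e_t+\beta P^cF_t,$$
where $u=z_0-\hat z-e_0$ has norm at most $2r$. Each $f_{t,i}$ is either $0$ or $2y_i^*$. Hence
$$\langle f_t,z_t\rangle\le0,\qquad\langle f_t,\hat z\rangle\ge\tfrac\eta2\|f_t\|^2,\qquad\sum_{s<t}\|f_s\|^2\le\|F_t\|^2.$$

We prove $\|F_t\|\le12r/\eta$ by induction. If it holds at time $t$, then $\|e_t\|\le r+\|F_t\|\le13r/\eta$ and $\|z_t-\hat z\|\le27r/\eta$. On the support of $f_t$ we have $|z_{t,i}-\hat z_i|\ge\eta b_i$, and on the support of $F_t$ we have $|F_{t,i}|\ge2b_i$. The support $S$ of $F=F_{t+1}$ therefore satisfies $\|b\odot\mathbf 1_S\|\le33r/\eta^2$. So the assumption on $P$ applies to $F,f_0,\dots,f_t$.

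Write $\kappa=\eta/6$ and $\Sigma=\sum_{s\le t}\|f_s\|^2\le\|F\|^2$. Then
$$\sum_{s\le t}\langle f_s,P^cF_s\rangle=\tfrac12\Big(\|P^cF\|^2-\sum_{s\le t}\|P^cf_s\|^2\Big)\ge\tfrac12\big((1-\kappa)\|F\|^2-\Sigma\big).$$
Young's convolution inequality gives $(\sum_{s\le t}\|e_s\|^2)^{1/2}\le r/\sqrt\beta+\sqrt\kappa\|F\|$. Since $e_s\in\operatorname{col}(A)$ and $\kappa\le\beta$, it follows that
$$\Big|\sum_{s\le t}\langle f_s,e_s\rangle\Big|\le r\|F\|+\kappa\|F\|^2.$$
Summing the inequalities $\langle f_s,z_s\rangle\le0$, we obtain
$$0\ge\tfrac\eta2\Sigma+\tfrac\beta2(\|F\|^2-\Sigma)-\tfrac32\kappa\|F\|^2-3r\|F\|\ge\tfrac\eta4\|F\|^2-3r\|F\|.$$
This closes the induction. The conclusions follow because $|F_{t,i}|$ increases to $2b_iN_i$.

### C. The averaged dynamics

*Conventions.* By scaling, assume $\|x^*\|_2=1$. Condition on the direction of $x_0$. After a rotation, and a change of sign of $x^*$ if needed, we have $x^*=e_1$, $x_0\in\operatorname{span}(e_1,e_2)$ and $\alpha:=x_0\cdot e_1\ge0$. Let $g=Ae_1$, so that $b=|g|$. We split coefficient vectors as $H=(H^{(1)},H')$, where $H^{(1)}$ is the first coordinate.

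Constants depend only on $\beta$, and $\tilde O$ hides a factor $\ell^C$. None of them depends on $K$, which is chosen last. Since $\ell\le\lambda^{-1/K}$, each fixed positive power of $\lambda$ below outweighs the logarithmic factors that accompany it. We may assume that $m$ is large. In Theorem 1, $L=O(\ell)$.

Call an event *likely* if it has probability $1-O(1/\ell)$. Standard Gaussian estimates show that the following are likely:
$$\begin{gathered}\|A^TA/m-I\|_{\rm op}=O(\sqrt\lambda),\qquad\|g\|^2=1+\tilde O(m^{-1/2}),\qquad\max_ib_i\le\ell,\\ \frac{\tau^2}{\ell\sqrt n}\le\alpha\le\frac{\ell\tau^2}{\sqrt n},\qquad\|A^\dagger d\|_2=\tilde O(\sqrt\lambda),\qquad\langle d,g\rangle=\tilde O(m^{-1/2}).\end{gathered}\tag{4}$$
The last two bounds follow from second moments, because the $d_i$ are independent and centered given $A$.

Define
$$c_t=A^\dagger(2y_t-z_t),\qquad H_0=x_0,\qquad H_{t+1}=H_t+c_t,\qquad W_t=\sum_{s<t}y_s.$$
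Then (1) gives the exact identities
$$z_t/\beta=d+AH_t-W_t,\tag{5}$$
$$H_{t+1}=\varepsilon H_t+A^\dagger\big(2W_{t+1}-(1+\varepsilon)W_t-\beta d\big).\tag{6}$$

Given the *inputs* $H_s$ and the threshold $\hat\theta=\theta\|b\|$, equation (5) determines each coordinate from its own row of data. We therefore introduce a *generic row*. It consists of a standard Gaussian vector $a=(g,a')$, the magnitude $b=|g|$, and variables $\sigma,U,k,d$ drawn as in (3). For this row we use the same letters for scalars:
$$y_t=b\operatorname{sign}(d+a\cdot H_t-W_t),\qquad W_t=\sum_{s<t}y_s.$$
Expectations over the generic row always hold the inputs and $\hat\theta$ fixed, even when we substitute values that depend on the sample. Put
$$X_0=\sigma b(k+\tfrac12)+a\cdot H_0,\qquad Y_t=\operatorname{clip}_b(X_t),\qquad X_{t+1}=X_t-Y_t+a\cdot(H_{t+1}-H_t).$$
By Lemma 1, $Y_t$ is the average of $y_t$ over $U$.

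We need two elementary properties. First, if $|a\cdot H_s|<b/2$ for all $s\le t$, induction gives
$$\begin{aligned}&\textstyle\sum_{s\le t}Y_s=\sigma b(t+1)&&(t<k),\\&\textstyle\sum_{s\le t}Y_s=\sigma b(k+\frac12)+a\cdot H_t,\quad X_{t+1}=a\cdot(H_{t+1}-H_t)&&(t\ge k).\end{aligned}\tag{7}$$
Second, both $\operatorname{clip}_b$ and $I-\operatorname{clip}_b$ are 1-Lipschitz. So two input sequences satisfy
$$|Y_t-\tilde Y_t|\le|X_t-\tilde X_t|\le2\sum_{s\le t}|a\cdot(H_s-\tilde H_s)|.\tag{8}$$

The matrix $D_t=\mathbb E[aa^T\mathbf 1\{k\le t\}]$ is diagonal. In the setting of Theorem 1,
$$D_L=I,\qquad D_t=\operatorname{diag}(1-p,q,\dots,q)+O(\ell^{-2})\quad(t<L).\tag{9}$$

**Lemma 3.** *Let the generic row have any dimension, and let $t\le L$. Suppose that $|H_s^{(1)}|\le\Gamma\le\frac14$ and $\|H_s'\|_2\le R$ for $s\le t$. Then*
$$\mathbb E[aW_{t+1}]=D_tH_t+\tilde O(R^2),$$
*and the first coordinate of the error is $\tilde O(\Gamma R^2)$.*

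*Proof.* The error is $\mathbb E[a\Delta]$, where
$$\Delta=\mathbb E_\sigma\sum_{s\le t}Y_s-\mathbf 1\{k\le t\}\,a\cdot H_t.$$
The variable $M=\max_{s\le t}|a'\cdot H'_s|$ is independent of $g$, and $\mathbb EM^4=\tilde O(R^4)$. By (7), $\Delta=0$ when $b>4M$. Otherwise $|\Delta|\le C\ell M$. For a unit vector $v$, integrating first over $g$ gives
$$\mathbb E|(a\cdot v)\Delta|\le C\ell\,\mathbb E[(1+|a'\cdot v'|)M^2]=\tilde O(R^2).$$
By (8), replacing $g$ with $-g$ changes $\Delta$ by $\tilde O(\Gamma)b$. Symmetrizing in $g$ yields
$$|\mathbb E[g\Delta]|\le\tilde O(\Gamma)\,\mathbb E[b^2\mathbf 1\{b\le4M\}]=\tilde O(\Gamma R^2).\qquad□$$

### D. Comparison with the sample

We use the following uniform law. Let $f_\Theta$, $\Theta\in\mathbb R^N$, be functions of a row with $|f_\Theta|\le B$. Suppose that the condition $f_\Theta>u$ is a Boolean combination of at most $2^J$ polynomial inequalities, of degree at most $2^J$, in $\Theta$, $u$ and the row. By Goldberg and Jerrum [9], these sets have VC dimension $O(NJ)$. Apply the Vapnik-Chervonenkis inequality [8, Ch. 12] and integrate over $u$. For $m$ i.i.d. rows, with probability at least $1-m^{-3}$,
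$$\sup_\Theta\Big|\frac1m\sum_if_\Theta(\text{row}_i)-\mathbb Ef_\Theta\Big|\le CB\sqrt{NJ\ell/m}.\tag{10}$$
We always include $\hat\theta$ among the parameters.

In the $L^2$ space of the generic row, let $\mathcal P X=a\cdot\mathbb E[aX]$ be the projection onto the linear functions of $a$. Let
$$\mathcal D=\tfrac12\big(I+(2\mathcal P-I)(2\operatorname{clip}_b-I)\big).$$
This is the Douglas-Rachford operator of two convex sets, so it is nonexpansive.

**Lemma 4.** *In the settings of Theorem 1 and Proposition 1, drive the generic row with the actual inputs. It is likely that, for all $t\le m$, each of*
$$a\cdot A^\dagger z_t-\beta\mathcal PX_t,\qquad a\cdot c_t-\mathcal P(2Y_t-\beta X_t),\qquad X_{t+1}-(\mathcal D+\varepsilon\mathcal P)X_t$$
*has $L^2$ norm $(t+1)^2\tilde O(\lambda^{1/4})$. The same bound holds for $\|A^\dagger W_{t+1}-\mathbb E[aW_{t+1}]\|_2$.*

*Proof.* The value of $y_t$ is determined by comparing $b$ with $\hat\theta$, and $d+a\cdot H_s$ with $jb$ for $|j|\le s\le t$. Apply (10) to the functions
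$$\operatorname{clip}_\ell(a\cdot v)\,y_t\,\mathbf 1\{b\le\ell\}\qquad\text{and}\qquad\mathbf 1\{|a\cdot v|>\ell\},$$
with $N=O(n(t+1))$ and $J=O(\ell)$.

The second class shows that, uniformly over unit $v$, the fraction of rows with $|a_i\cdot v|>\ell$ is $\tilde O(\sqrt\lambda)$. By Cauchy-Schwarz and (4), removing the truncations from the first class costs $\tilde O(\lambda^{1/4})$ in the sample. It costs $O(1/m)$ in expectation. Using (4) again and a union bound over $t$,
$$\|A^\dagger y_t-\mathbb E[aY_t]\|_2\le(t+1)\tilde O(\lambda^{1/4}).$$

Summation gives the claim about $W_{t+1}$. Next, $\mathbb E[aX_t]=H_t-\sum_{s<t}\mathbb E[aY_s]$, so (4) and (5) give the first $L^2$ bound. The definition of $c_t$ gives the second. The third follows from the identity
$$X_t-Y_t+\mathcal P(2Y_t-\beta X_t)=(\mathcal D+\varepsilon\mathcal P)X_t.\qquad□$$

### E. A finer estimate in the signal direction

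The initial overlap $\alpha$ may be much smaller than the error in Lemma 4. To follow it, define
$$h_t=\frac{\langle AH_t,g\rangle}{\|g\|^2},\qquad w_t=\frac{\langle W_t,g\rangle}{\|g\|^2},\qquad\Gamma_t=\max_{s\le t}(|h_s|+|w_s|),\qquad R_t=\max_{s\le t}\|H_s'\|_2.$$

**Lemma 5.** *It is likely that, for every $t<L$ with $\max_{s\le t}\|H_s\|_2\le\ell^{-3}$,*
$$w_{t+1}=(D_t)_{11}h_t+\tilde O\big((\sqrt\lambda+R_t^2)\Gamma_t+m^{-1/2}\big).$$

*Proof.* We first reveal $V=\operatorname{col}(A)$ one direction at a time. This is Bolthausen's conditioning method [2], in a form close to that of Zhang [16]. We then remove the resulting dependence by a change of measure, and finish with a sign flip related to the one in [5].

*Step 1: revealing the subspace.* Let $\xi_0=Ae_2$, $E_0=\operatorname{span}(g,\xi_0)$ and $\omega_0=\xi_0-\langle\xi_0,g\rangle g/\|g\|^2$. Reveal $g$, $\xi_0$ and the variables in (3). Put $Q_1=d$ and $Q_j=y_{j-2}$ for $2\le j\le L$.

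Suppose inductively that:

- $E_{j-1}$ is a $P$-invariant space of dimension $2j$ containing $Q_1,\dots,Q_{j-1}$;
- $V\cap E_{j-1}=\operatorname{span}(g,\omega_0,\dots,\omega_{j-1})$;
- given what has been revealed, $V\cap E_{j-1}^\perp$ is a uniformly random subspace of $E_{j-1}^\perp$ of dimension $n-j-1$.

By (5) and (6), $Q_j$ is already determined. Choose a unit vector $r_j\perp E_{j-1}$ with $Q_j\in E_{j-1}+\mathbb Rr_j$. By rotation invariance, on an enlarged probability space,
$$Pr_j=\lambda_jr_j+\sqrt{\lambda_j(1-\lambda_j)}\;\xi_j^\perp/\|\xi_j^\perp\|.$$
Here $\lambda_j$ has law $\mathrm{Beta}\big(\frac{n-j-1}2,\frac{m-n-j+1}2\big)$. The vector $\xi_j$ is standard Gaussian and independent of the past, and $\xi_j^\perp$ is its component orthogonal to $E_{j-1}+\mathbb Rr_j$.

Reveal $\lambda_j$ and $\xi_j$, and put
$$\omega_j=\xi_j^\perp+\|\xi_j^\perp\|\sqrt{\lambda_j/(1-\lambda_j)}\;r_j,\qquad E_j=E_{j-1}+\operatorname{span}(r_j,\omega_j).$$
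The vector $\omega_j$ is a multiple of $Pr_j$. This fact, together with invariance under rotations of $E_j^\perp$, continues the induction.

The vectors $g,\omega_0,\dots,\omega_L$ are orthogonal. Put $\varphi_j=\omega_j-\xi_j$, which lies in $E_{j-1}+\mathbb Rr_j$ for $j\ge1$. Since $n\ge\ell^2$ and $L=O(\ell)$, it is likely that for all $j$,
$$\|\varphi_j\|=O(\sqrt\lambda),\qquad\|\omega_j\|\ge\tfrac12,\qquad\|\xi_j\|_\infty\le\ell,\qquad\langle\xi_j,g\rangle=\tilde O(m^{-1/2}).$$
By (6) and orthogonality, for $s<L$,
$$AH_s=h_sg+\sum_{j\le s+1}B_{sj}\omega_j,\qquad\Big(\sum_jB_{sj}^2\Big)^{1/2}\le4\|H'_s\|_2.\tag{11}$$

*Step 2: entrywise bounds on $\varphi_j$.* This step is the reason for the marked rows. Let $\mathcal I$ be the set of marked indices with $b_i\ge1$ and $|U_i|\le\frac14$. Define $\psi^k=(\psi^k_s)_{0\le s<L}$ by $\psi^k_s=1$ for $s\le k$ and $\psi^k_s=(-1)^{s-k}$ for $s>k$. By (5),
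$$y_{s,i}=\sigma_ib_i\psi_s^{k_i}\quad(i\in\mathcal I),\qquad\text{provided that }\max_{s'\le s}\|AH_{s'}\|_\infty<\tfrac14.\tag{12}$$

Consider the i.i.d. vectors
$$\Phi_i=\mathbf 1\{i\in\mathcal I\}\,\big(g_i,\xi_{0,i},\dots,\xi_{L,i};\ d_i;\ \sigma_ib_i\psi^{k_i}\big).$$
Take coefficients $(e;u;v)$ in the same blocks, and put $\rho_k=u(k+\frac12)+v\cdot\psi^k$. The variables $\sigma_i$ and $\sigma_iU_i$ are independent and symmetric, so
$$\mathbb E\big((e;u;v)\cdot\Phi_i\big)^2\ge c\ell^{-3}\Big(\|e\|_2^2+u^2+\sum_{k=0}^L\rho_k^2\Big).$$
We have $\rho_{k+2}-\rho_k=2u+2v_{k+1}$ and $\rho_0=u/2+\sum_s(-1)^sv_s$. These identities give $\|v\|_2^2\le C\ell^2(u^2+\sum\rho_k^2)$. Hence $\mathbb E\Phi_i\Phi_i^T\succeq c\ell^{-5}I$.

By Chebyshev's inequality, it is likely that all entries of $m^{-1}\sum_i\Phi_i\Phi_i^T$ are within $\tilde O(m^{-1/2})$ of their means. The empirical matrix then satisfies the same lower bound, with a smaller $c$.

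Now fix $t$ as in the lemma. We claim that, for $j\le t+1$, the vector $\varphi_j$ is a linear combination of
$$g,\ \omega_0,\dots,\omega_{j-1},\ Q_1,\dots,Q_j\tag{13}$$
with coefficients $O(\ell^{5/2}\sqrt\lambda)$, and that $\|\varphi_j\|_\infty\le\kappa:=\ell^6\sqrt\lambda$.

This is clear for $j=0$. If it holds for all smaller indices, the earlier vectors $\omega$ have entries at most $2\ell$. Then (11) gives $\|AH_s\|_\infty=O(\ell^{-3/2})$ for $s\le j-2$, so (12) applies. Restricting to $\mathcal I$ shows that the Gram matrix of $g,\xi_0,\dots,\xi_{j-1},Q_1,\dots,Q_j$ is at least $c\ell^{-5}I$.

Replacing each $\xi$ by $\omega$ changes the least singular value of this family by $O(\sqrt{\ell\lambda})$. So a Gram bound of the same order holds for (13). In particular, (13) is a basis of $E_{j-1}+\mathbb Rr_j$. The coefficient bound now follows from $\|\varphi_j\|=O(\sqrt\lambda)$. The entrywise bound follows because the $O(\ell)$ vectors in (13) have entries $O(\ell^2)$. This proves the claim.

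Let $\nu_j$ be the coefficient of $g$ in $\varphi_j$. Expand the identity $\langle\omega_j,g\rangle=0$, using $\langle y_s,g\rangle=(w_{s+1}-w_s)\|g\|^2$ and (4). This gives the sharper bound
$$\nu:=\max_{j\le t+1}|\nu_j|=\tilde O(\sqrt\lambda\,\Gamma_t+m^{-1/2}).\tag{14}$$

*Step 3: a model with few parameters.* Consider a row consisting of independent standard Gaussians $g,\xi_0,\dots,\xi_{t+1}$ and the initialization variables. Define recursively
$$\omega_j=\xi_j+\bar\varphi_j,\qquad y_s=b\operatorname{sign}\Big(d+h_sg+\sum_{j\le s+1}B_{sj}\omega_j-W_s\Big),$$
where $\bar\varphi_j$ is $\operatorname{clip}_\kappa$ of a linear combination of the scalar variables (13). The parameters are the coefficients of these combinations, together with $h_s$, $B_{sj}$ and $\hat\theta$.

By Step 2, one choice of parameters reproduces every row of the actual run. The uniform law (10) applies to $gW_{t+1}\mathbf 1\{b\le\ell\}$ with $N=O(\ell^2)$ and $J=O(\ell)$. Indeed, there are $2^{O(\ell)}$ branches, and on each branch all quantities are polynomials of degree $O(\ell)$. It is therefore likely that, for every admissible $t$,
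$$\|g\|^2w_{t+1}=\mathbb E[gW_{t+1}]+\tilde O(m^{-1/2}),\tag{15}$$
where the expectation is taken in this model with the actual parameters held fixed.

*Step 4: change of measure.* The map from $(\xi_j)$ to $(\omega_j)$ is a triangular shift. Hence
$$\mathbb E[gW_{t+1}]=\mathbb E_0[gW_{t+1}Z],\qquad Z=\exp\sum_j\big(\bar\varphi_j\omega_j-\tfrac12\bar\varphi_j^2\big).$$
Under $\mathbb E_0$, the $\omega_j$ are independent standard Gaussians, independent of $(g,\sigma,U,k)$. Lemma 3 with $a=(g,\omega_0,\dots,\omega_{t+1})$, together with (11), gives
$$\mathbb E_0[gW_{t+1}]=(D_t)_{11}h_t+\tilde O(\Gamma_tR_t^2).\tag{16}$$

To bound $\mathbb E_0[gW_{t+1}(Z-1)]$, compare a row with the row obtained by replacing $g$ with $-g$, keeping $(\omega,\sigma,U,k)$ fixed. Put $\Xi=\sum_j(1+|\omega_j|)$. Both rows satisfy
$$|W_{t+1}|\le(t+1)b,\qquad|Z-1|\le\kappa\Xi e^{\kappa\Xi}.$$

Suppose that their sign sequences first differ at a time $s\le t$. Then
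$$U+\sigma/2+b^{-1}\sum_jB_{sj}\omega_j$$
lies within $|h_s|$ of an integer. Conditionally on all variables except $U$, the sequences therefore differ with probability at most $2(t+1)\Gamma_t$.

If the sequences agree, then $W_{t+1}$ and all variables in (13) other than $g$ agree. Each $\bar\varphi_j$ then changes by at most $2\nu b$, so $Z$ changes by at most $2\nu b\,\Xi e^{\kappa\Xi}$.

Since $\mathbb E_0[\Xi e^{\kappa\Xi}]=O(\ell)$, symmetrizing in $g$ gives
$$|\mathbb E_0[gW_{t+1}(Z-1)]|=\tilde O(\kappa\Gamma_t+\nu).$$
Together with (4) and (14)–(16), this proves the lemma. □

### F. Proof of Theorem 1

We first check the roots of (2). Since $1-q=\varepsilon/(1+\varepsilon)<\frac12$, we have $\theta<0.7$. The density of $|g|$ is decreasing and exceeds $0.6$ on $[0,\theta]$. Thus $\theta\le(1-q)/0.6$, and
$$0<p\le\frac{\theta^2(1-q)}3\le(1-q)^3\le\frac4{27}\varepsilon^2.$$
The discriminant of (2) is $\varepsilon^2-4p(1-p)>0$. Its value at $1$ is $\beta p>0$, and its roots have mean $1+\varepsilon/2-p>1$. Hence $\mu>\mu_->1$.

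Consequently, $G_t=\sum_{j=0}^t\mu^j\mu_-^{t-j}$ is increasing and comparable to $\mu^t$. From now on we work on the likely events above. By (4) and the choice of $L$,
$$\tau/\ell\le\alpha\mu^L\le\mu\ell\tau.\tag{17}$$

*Stage 1: only the signal grows.* We show by induction that, for a suitable constant $C_1$ and all $t\le L$,
$$R_t\le C_1\tau^2,\qquad\Gamma_t\le C_1\alpha\mu^t,\qquad h_t=\alpha G_t\big(1+O(1/\ell)\big).\tag{18}$$
Since $m^{-1/2}=\tau^{10}/\sqrt n$, every term $\tilde O(m^{-1/2})$ is at most $\ell^{-2}\alpha$. As $h_0=\alpha+\tilde O(m^{-1/2})$, the claim holds at time $0$.

Assume (18) up to a time $t<L$. Then $|H_s^{(1)}-h_s|=O(\tau^2)$ and $\|H_s\|_2=\tilde O(\tau)\le\ell^{-3}$ for $s\le t$. Lemmas 3 and 4 give
$$A^\dagger W_{s+1}=D_sH_s+\tilde O(\tau^4).\tag{19}$$
Put $H_{-1}=0$. By (6), (9) and $(1+\varepsilon)q=1$,
$$H'_{s+1}=(\varepsilon+2q)H'_s-H'_{s-1}+O(C_1\ell^{-2}\tau^2)\qquad(s\le t).$$
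Since $0<\varepsilon+2q<2$, the characteristic roots are distinct and have modulus one. The fundamental solution is therefore bounded, and
$$\|H'_{t+1}\|_2\le\big(C+O(C_1/\ell)\big)\tau^2.$$

For the signal, (6) gives $h_{s+1}=\varepsilon h_s+2w_{s+1}-(1+\varepsilon)w_s+\tilde O(m^{-1/2})$. Lemma 5 and (9) then yield
$$w_{s+1}=(1-p)h_s+O(C_1\ell^{-2}\alpha\mu^s),$$
$$h_{s+1}=(\varepsilon+2-2p)h_s-(1+\varepsilon)(1-p)h_{s-1}+O(C_1\ell^{-2}\alpha\mu^s).$$
The fundamental solution of the last recursion is $G_t$. Hence $h_{t+1}=\alpha G_{t+1}(1+O(C_1/\ell))$. Taking $C_1$ large, and then $m$ large, closes the induction.

*Stage 2: the signal reaches full size.* By (18), equation (19) also holds at $s=L$, where $D_L=I$. Thus
$$c_L=(1+\varepsilon)(H_L-D_{L-1}H_{L-1})+\tilde O(\tau^4).$$
In particular, $\|c_L'\|_2=O(\tau^2)$. Put $\gamma=c_L^{(1)}$. Since $G_L-(1-p)G_{L-1}\ge pG_L$, equations (17) and (18) give
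$$c\tau/\ell\le\gamma\le C\ell\tau.$$

Introduce reference inputs $\tilde H_t=H_t^{(1)}e_1$ for $t\le L+1$. By (7), they give $\tilde X_{L+1}=\gamma g$ on every row. By (8), $\|X_{L+1}-\gamma g\|_{L^2}=\tilde O(\tau^2)$. Define
$$\chi_{L+1}=\gamma,\qquad\chi_{t+1}=\min(\chi_t,1)+\varepsilon\chi_t.$$
A direct calculation shows that $(\mathcal D+\varepsilon\mathcal P)(\chi_tg)=\chi_{t+1}g$.

Let $T_1$ be the first time at which $\chi_t\ge1$. Then $(1+\varepsilon)^{T_1-L-1}\le2/\gamma$. After $T_1$, the difference $\chi_t-1/\beta$ is multiplied by $\varepsilon$ at each step. Set
$$T=T_1+\Big\lceil\frac{\log(1/\tau)}{2\log(1+\varepsilon)}\Big\rceil=O(\ell).$$
Then $|\beta\chi_T-1|\le\tau^c$ and $(1+\varepsilon)^{T-L-1}=\tilde O(\tau^{-3/2})$.

The map $\mathcal D+\varepsilon\mathcal P$ is $(1+\varepsilon)$-Lipschitz. Lemma 4 therefore gives $\|X_t-\chi_tg\|_{L^2}=\tilde O(\sqrt\tau)$ for $L<t\le T$. For the same times it then gives
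$$A^\dagger z_t=\beta\chi_te_1+\tilde O(\sqrt\tau),\qquad c_t=\big(2\min(\chi_t,1)-\beta\chi_t\big)e_1+\tilde O(\sqrt\tau).$$

Continue the reference inputs with the increments $(2\min(\chi_t,1)-\beta\chi_t)e_1$. They give $\tilde X_T=\chi_Tg$ on every row, and $\|H_t-\tilde H_t\|_2=\tilde O(\sqrt\tau)$ for $t\le T$. Let $\mathbf X\in\mathbb R^m$ list the values of $X_T$ on the actual rows. By (8) and (4), $\|\mathbf X-\chi_Tg\|=\tilde O(\sqrt\tau)$.

Put $\hat z=g+z_T-\beta\mathbf X$. The pathwise part of Lemma 1 gives $|\hat z_i-g_i|\le\beta b_i$. Thus, for some $c_1>0$ and $r=\lambda^{c_1}$,
$$\hat z_ig_i\ge\varepsilon b_i^2,\qquad\|z_T-\hat z\|\le r,\qquad\|Pz_T-g\|\le r.$$

*Stage 3: exact recovery.* We apply Lemma 2 from time $T$, with $y^*=g$ and $\eta=\min(\varepsilon,\beta)$. It remains to check its assumption on $P$.

Fix a small constant $\vartheta>0$. It is likely that at most $\vartheta m$ indices have $b_i\le\vartheta$. Since $r=o(1)$, every $S$ with $\|b\odot\mathbf 1_S\|\le33r/\eta^2$ then has $|S|\le2\vartheta m$.

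The Gaussian operator norm bound and a union bound over these sets show that it is likely that all the corresponding row submatrices satisfy
$$\|A_S\|_{\rm op}^2\le C\big(n+m\vartheta\log(1/\vartheta)\big).$$
For $v$ supported on $S$, (4) now gives
$$\|Pv\|^2\le C\big(\lambda+\vartheta\log(1/\vartheta)\big)\|v\|^2\le\tfrac\eta6\|v\|^2$$
when $\vartheta$ is small enough. Lemma 2 proves assertion 1.

The event $\min_ib_i\ge1/(m\ell)$ is likely. Markov's inequality, applied after this truncation, shows that $\sum_ib_i^{-2}\le m^2\ell^2$ is also likely. The number of indices with $y_t\ne g$ is then at most
$$T+\sum_iN_i\le T+\sqrt m\,\|b\odot N\|\,m\ell\le T+Cr\ell\,m^{3/2}\le m^{3/2}.$$
This proves assertion 2. After the last such index, $P^cz_t$ is constant and $Pz_{t+1}-g=(1-\beta)(Pz_t-g)$, which proves assertion 3.

### G. Proof of Theorem 2

The statement is homogeneous. In this proof we use Euclidean norms and assume $\|b\|_2=1$. Condition on $\bar z$, and put $\zeta_t=z_t/\beta$.

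The conclusion is trivial if $\|z_0\|_2^2\ge T$. Otherwise, $Pz_{t+1}=(1-\beta)Pz_t+\beta Py_t$ gives $\|Pz_t\|_2\le\sqrt T+2/(2-\beta)$. For $t<T$ we then have
$$\zeta_{t,i}\equiv\bar z_i/\beta+b_iU_i+tb_i+u_{t,i}\pmod{2b_i},\tag{20}$$
where $u_t=\sum_{s<t}(2Py_s-Pz_s)$ lies in $\operatorname{col}(A)$ and $\|u_t\|_2\le CT^2$.

*A uniform inequality.* We claim that, with the stated probability,
$$\Delta_t:=2\,b\cdot|\zeta_t|-1-\|Py_t\|_2^2\ge-22\delta\qquad(t<T).\tag{21}$$
For scalars with $\zeta\equiv\phi\pmod{2b}$ and $\phi\in[0,2b)$, checking the two signs of $\zeta$ gives
$$2b|\zeta|-b^2-2bv\operatorname{sign}\zeta\ge\Psi(\phi,v):=b^2-2b|\phi-b-v|.$$
For uniform $\phi$ we have $\mathbb E|\phi-b-v|\le(b^2+v^2)/(2b)$. Hence $\mathbb E\Psi\ge-v^2$.

On the circle $\mathbb R/2b\mathbb Z$, the function $\Psi(\cdot,v)$ has oscillation at most $4b^2$ and is $2b$-Lipschitz away from $0$. Define its minorant
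$$\Psi_\delta(\phi,v)=\inf_{\phi'}\big\{\Psi(\phi',v)+(b/\delta)\operatorname{dist}(\phi,\phi')\big\}.$$
It is $(b/\delta)$-Lipschitz in $\phi$ and $2b$-Lipschitz in $v$, and its oscillation in $\phi$ is at most $4b^2$. It equals $\Psi$ when $\operatorname{dist}(\phi,0)>4\delta b$. Therefore $\mathbb E\Psi_\delta\ge-v^2-16\delta b^2$.

Fix $u,v\in\operatorname{col}(A)$ and the parity of $t$. With $u$ in place of $u_t$, the phases $\phi_i$ in (20) are independent and uniform. Taking $b=b_i$ in the $i$th term, Hoeffding's inequality gives
$$\sum_i\Psi_\delta(\phi_i,v_i)+\|v\|_2^2\ge-17\delta$$
except with probability $e^{-\delta^2m_b/8}$.

Take a union bound over both parities, a $\delta^2$-net of $\{\|u\|_2\le CT^2\}$, and a $\delta$-net of $\{\|v\|_2\le1\}$. There are at most $(CT/\delta)^{3n}$ cases, and passing to the nets costs at most $5\delta$. Choosing $u=u_t$ and $v=Py_t$ proves (21).

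*An energy identity.* Put $\eta=\beta-1$, $v=Py_t$ and $w=P(\zeta_t-y_t)$. By (1),
$$P\zeta_t=v+w,\qquad P\zeta_{t+1}=(1-\eta)v-\eta w,\qquad P^c\zeta_{t+1}=P^c(\zeta_t-y_t).$$
With $\vartheta=1+\eta-\eta^2\in[1,\frac54]$, expanding the squares gives
$$\|P^c\zeta_t\|_2^2-\|P^c\zeta_{t+1}\|_2^2=\Delta_t-2\,v\cdot w,$$
$$\|P\zeta_t\|_2^2-\|P\zeta_{t+1}\|_2^2=\eta(2-\eta)\|v\|_2^2+(1-\eta^2)\|w\|_2^2+2\vartheta\,v\cdot w.$$
The cross terms cancel in the energy $\mathcal E_t=\|P\zeta_t\|_2^2+\vartheta\|P^c\zeta_t\|_2^2$. By (21),
$$\mathcal E_t-\mathcal E_{t+1}\ge\eta\|Py_t\|_2^2-30\delta.$$
Summing over $t<T$, and using $\mathcal E_0\le2\|z_0\|_2^2$ and $\mathcal E_T\ge0$, proves the theorem.

### H. Proofs of Propositions 1 and 2

For Proposition 1, let $X_t^0$ be the averaged trajectory with zero inputs. It is odd in $\sigma$, so $\mathcal PX_t^0=\mathcal P\operatorname{clip}_b(X_t^0)=0$. Hence $X^0_{t+1}=\mathcal DX^0_t$. Since $\varepsilon=0$ and $\mathcal D$ is nonexpansive, Lemma 4 gives
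$$\|X_t-X_t^0\|_{L^2}\le\|x_0\|_2+(t+1)^3\tilde O(\lambda^{1/4})\qquad(t\le m).$$
Applying $\mathcal P$ and using Lemma 4 again proves the bound for these $t$. For $t>m$ it is trivial, because $Pz_t=Py_{t-1}$.

For Proposition 2, let $y$ minimize $\|Py\|_2$ over $\mathcal M$. Flipping its $i$th sign cannot decrease this norm, so $y_i(Py)_i\le P_{ii}b_i^2$. Summing over $i$ gives $\|Py\|_2^2<\frac12\|b\|_2^2$, so $y$ is not a solution. Set
$$z=\frac\beta2\Big(y-\frac{4-\beta}{2-\beta}Py\Big).$$
The assumption on $P_{ii}$ gives $y_iz_i>0$ for all $i$, and hence $P_{\mathcal M}(\pm z)=\pm y$. Substituting in (1) shows that RRR exchanges $z$ and $-z$.

On the open Euclidean balls of radius $\min_i|z_i|$ about $\pm z$, the iteration is affine with linear part $I-\beta P$. This matrix has norm at most one, so each ball is mapped into the other. Every start in the ball about $z$ therefore has $y_t=(-1)^ty$.
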